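# The Price of Dishonesty in Recommendation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the asynchronous peer-to-peer recommendation model of Awerbuch, Patt-Shamir, Peleg and Tuttle [4]. Each of $m$ users probes products from a set of $n$ until he finds one he likes. He may consult other users, some of whom are Byzantine. We show that the harm these users can do depends on whether they can foresee coin flips.

The main theorem of [4] states that honest users who share a good product make $O(n+m\log m)$ expected probes in total, even against an adversary that knows all future coin flips. We prove that no algorithm has this guarantee. For $n\ge m$ and any fixed positive fraction of dishonest users, the best possible bound is $n\sqrt m$, up to logarithmic factors.

If the adversary knows the past but not the future, a far more general guarantee is possible. For every set of honest users, with arbitrary preferences, we determine the optimal cost to within a factor of $O(\log^2 m)$ by a fractional covering problem. The optimum ranges over algorithms that know the preferences of the set up to the names of users and products. It is measured under the worst schedule and the worst tastes of the remaining users. One simple algorithm, which knows nothing about preferences, comes within this factor for all sets at once, however many of the remaining users lie.

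## 1 Introduction

In the *recommendation problem* of Drineas, Kerenidis and Raghavan [6], each of $m$ users looks for one product that he likes among $n$ products. He learns his opinion of a product only by trying it, which is called a *probe*. An algorithm should save probes by letting users benefit from each other's experience.

Awerbuch, Patt-Shamir, Peleg and Tuttle [4] gave a very simple distributed algorithm, $\mathcal A_{\rm dist}$. In each step a user flips a coin, and probes either a random product or the product recommended by a random user. Their analysis concerns a *special interest group* (SIG), a set of honest users with a common good product. Their main theorem states that a SIG makes $O(n+m\log m)$ probes in expectation, under any asynchronous schedule and with any number of Byzantine users. The adversary is *omniscient*: it knows the preferences, the schedule and all coin flips, future ones included.

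We ask two questions. Is lying really this harmless? And what can be achieved for a population that does not consist of a few SIGs?

Our first result is that the stated guarantee is false, and that no other algorithm restores it. With $f\le n$ dishonest users, an omniscient adversary can force some SIG to make $\Omega(n\sqrt f/\log f)$ expected probes (Theorem 3.2). This holds even if users can read all of each other's records and may keep probing after they are satisfied. A small change to $\mathcal A_{\rm dist}$ achieves $O(\sqrt{mn(n+m\log m)})$ (Theorem 3.1). For $n\ge m$ and $f=\Omega(m)$ the two bounds agree up to logarithmic factors.

Intuitively, the adversary's weapon is good advice. It foresees who would discover the shared product, and leads him to another product that he likes, so that he stops searching. The difficulty is to hide the attack, since an algorithm might notice which product is being avoided.

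The argument of [4] is sound for an *adaptive* adversary, which sees everything except future coin flips. Our second result treats this adversary for all preferences. To every set $H$ of honest users we attach a number $\Psi(H)$, defined by fractional covers that generalize SIGs. We prove two bounds.

* Every algorithm costs $H$ at least $\Omega(\Psi(H))$ probes under the worst schedule, naming and tastes of the other users (Theorem 5.1). This holds even if the algorithm is designed for the preferences of $H$ and everybody is honest.
* One algorithm costs every $H$ at most $O(\Psi(H)\log^2m)$ expected probes, against any adaptive adversary (Theorem 4.1). Its rule is to copy a user who searched about as long as you have.

Thus, in the asynchronous worst case and up to a factor of $O(\log^2m)$, fractional covers are the only structure that an algorithm can exploit. In the same sense, liars who cannot predict coins do no more harm than honest strangers.

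**Related work.** Awerbuch et al. [3] improved the individual cost for synchronous users with a shared billboard. Dishonest users have also been studied in repeated decision problems [2, 5]. Alon et al. [1] reconstruct entire preference vectors of users with similar tastes. Uitto and Wattenhofer [12] study our search problem for arbitrary preferences and honest users. Their benchmark knows the distribution of preference vectors, product names included, and they show that a polynomial overhead is then unavoidable.

Our benchmark hides the names, as in unlabeled instance complexity [8]. It fixes the preferences and takes the worst case over the rest of the input, as in universal optimality [9]. Adversaries that harm by helping are familiar from semirandom models [7]. The quadratic term in $\Psi$ is analogous to the perceptron mistake bound [11]. The harmonic-sum analysis of the spread of a product comes from [4].

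**Paper organization.** Section 2 gives the model. Section 3 treats the omniscient adversary. Sections 4 and 5 give the algorithm and the lower bound for arbitrary preferences. Section 6 discusses examples and limitations.

## 2 Formal Model

**The recommendation problem.** There are $m\ge2$ users with distinct names, and $n$ products. User $u$ has a nonempty set $good(u)$ of products, unknown to him. Probing $p$ tells him whether $p\in good(u)$, and if so he is *satisfied*. A *community* is any nonempty set of honest users. A *SIG* is a community whose members share a good product. The *cost*, or recommendation complexity, of a community is the total number of probes made by its members. We write $\Lambda=1+\ln m$.

**The distributed model.** Each user has a log, which is initially empty and changes only in his own steps. He also has a private random *tape*, holding for each step an independent sample from a fixed finite probability space. A *schedule* fixes the order of the steps. In one atomic step a user reads the logs of any other users, makes his random choices, probes a product, and writes whatever he wishes in his log.

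An unsatisfied user must probe in each step, since otherwise waiting forever would be free. A satisfied user may halt or continue. There is no global clock: the actions of a user depend only on his name, his tape, his probe results and the logs he is shown.

Honest users follow the algorithm. Dishonest users show any logs that an adversary chooses, possibly different ones to different readers. An *operating environment* consists of the preferences, the set of dishonest users, the schedule and the adversary. It is fixed before the tapes are drawn.

An *omniscient* adversary, as in [4], sees the environment and all tapes in advance. An *adaptive* adversary sees the environment and the entire past, but learns the random choices of a step only after it has answered the reads of that step.

**The benchmark.** Given a community $H$, consider all environments of the following kind. Everybody is honest. Some $|H|$ designated users have the preferences of $H$, up to a common permutation of the products. The other preferences and the schedule are arbitrary. Let $\mathrm{OPT}(H)$ be the infimum, over algorithms, of the worst expected cost of the designated users in these environments. The algorithm may thus be tailored to $H$, but it is not told who has which preferences or which product is which.

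## 3 The Omniscient Adversary

**3.1 Algorithm.** An adversary cannot divert a user who is not listening. The algorithm of Figure 1 therefore precedes $\mathcal A_{\rm dist}$ with a period of solitary search.

> **Algorithm $\mathcal A_{\rm wait}(D)$, followed by each user**
>
> In each of the first $D$ steps, probe a uniformly random product.
>
> In each later step, flip a fair coin. On heads, probe a uniformly random product. On tails, probe the recommendation of a uniformly random user, or a random product if he has none.
>
> On finding a good product, recommend it and halt.

Figure 1: The algorithm $\mathcal A_{\rm wait}(D)$.

THEOREM 3.1. *Let $D=\lceil\sqrt{n(n+m\Lambda)/m}\,\rceil$. In every operating environment with an omniscient adversary, every SIG has expected cost $O(\sqrt{mn(n+m\log m)})$ under $\mathcal A_{\rm wait}(D)$.*

**Proof:** Let $p$ be a common good product. The first $D$ steps of all members cost at most $mD$. A member halts no later than the first step in which his tape selects a good random product. So a member with more than $n/D$ good products makes at most $2D$ further probes in expectation.

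Number the other members in the order of their $(D+1)$st scheduled steps, ignoring those who have no such step. Each of them recommends $p$ after his first $D$ steps with probability at least
$$\frac Dn\Big(1-\frac1D\Big)^{D-1}\ \ge\ \theta:=\frac{D}{en}.$$
This event depends only on his own tape. Let $V$ be the number of members among the first $i-1$ for whom it occurs.

Whatever the adversary does, member $i$ halts once his tape selects $p$ or one of these $V$ users. His expected number of further probes is therefore at most
$$2n\,\mathbf P[V=0]+4m\,\mathbf E\Big[\frac1{V+1}\Big]\ \le\ 2n(1-\theta)^{i-1}+\frac{4m}{i\theta}.$$
Summing over $i$, the expected cost is at most $3mD+(2n+4m\Lambda)/\theta$. ∎

**3.2 Lower bound.**

THEOREM 3.2. *There is a constant $c_0>0$ such that the following holds for all sufficiently large $f$ and all $m,n\ge f$. For every algorithm there is an operating environment, with an omniscient adversary and at most $f$ dishonest users, in which some SIG has expected cost at least $c_0\,n\sqrt f/\log f$.*

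We shall build a random execution that is independent of a product $p^*$, and hide in it honest users who like $p^*$ but never probe it. A user who would miss $p^*$ on his own is left to search alone. Any other user is placed in a fake crowd that shares one of his other good products. Crowds must be cheap, so few of their members probe $p^*$.

**Proof:** Set aside a *pool* of $f$ users. The rest are honest and take no steps in the executions considered. For a small constant $c>0$ let
$$\gamma=\Big\lfloor \frac{c\sqrt f}{\ln f}\Big\rfloor,\quad d=\lceil128\ln 3f\rceil,\quad T=\Big\lfloor\frac n{4d}\Big\rfloor,\quad k=2000\,d\gamma,\quad s^*=\Big\lfloor\frac f8\Big\rfloor .$$
Then $T\ge n/8d$, and both $k^2$ and $k\gamma\ln f$ are $O(c^2f)$. Suppose, for contradiction, that every SIG has expected cost at most $\gamma n$ in every environment allowed by the theorem.

*Histories and crowds.* An *identity* consists of a name from the pool, a tape for $T$ steps, and a tuple $(q_1,\dots,q_d)$ listing the good products. A *history* is a sequence of identities with distinct names. It specifies the execution in which these users follow the algorithm one after another, for $T$ steps each.

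Fix a history $h$ with at most $f/2$ names, and a set $F$ of at most $k$ unused names. A name is *free* if it is in neither $h$ nor $F$. Let $\mu_F$ be the law of an identity with a uniform free name, a random tape and a uniform tuple, all independent.

To generate a *crowd*, draw $s^*$ such identities, with names sampled without replacement. Then choose a uniform pair $(j,q)$ of an index and a product, and overwrite the $j$th entry of every tuple by $q$. A *block* consists of the first $S$ members of a crowd, where $S\in\{1,\dots,s^*\}$ is independent of the crowd and
$$\mathbf P[S\ge s]=\tfrac12\min\{1,\,64\gamma/s\}\qquad(2\le s\le s^*).$$
Thus $\mathbf P[S=1]=1/2$ and $\mathbf E[S]\le64\gamma\ln f$. Let $\nu_F$ be the law of a block. Crowds and blocks are run after $h$.

Let $\mathcal E_p$ be the event that more than $16\gamma$ members of the crowd probe $p$, and write $\mathbf P_F[\mathcal E_p]$ for its probability. The members of a crowd form a SIG, and dishonest users can display the logs of $h$. Hence a crowd makes at most $\gamma n$ probes in expectation, and $\sum_p\mathbf P_\emptyset[\mathcal E_p]\le n/16$.

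Call $p$ *quiet* for $h$ if $\mathbf P_\emptyset[\mathcal E_p]\le1/8$. At least half of the products are quiet. Given a quiet $p$, call $F$ *typical* if $\mathbf P_F[\mathcal E_p]\le1/4$.

LEMMA 3.1. *Let $p$ be quiet. A uniformly random set $F$ of unused names, of any fixed size at most $k$, is atypical with probability at most $512k/f$.*

**Proof:** Call this probability $\theta$, and let $t=\lceil f/4k\rceil$. Draw a crowd from all unused names. Then draw disjoint random sets $F_1,\dots,F_t$ of the given size from the unused names outside it. Given $F_i$, the crowd has law $\mathbf P_{F_i}$. So if $W$ is the fraction of atypical sets among them, then
$$\mathbf E[(W-\theta)\mathbf 1_{\mathcal E_p}]\ge\theta/4-\theta/8 .$$
By Cauchy–Schwarz, $\mathrm{Var}[W]\ge\theta^2/64$.

Two independent random sets of the given size are disjoint with probability at least $1-2k^2/f$. For small $c$, two distinct $F_i$ are therefore both atypical with probability at most $(1+\frac1{128})\theta^2$. Hence $\mathrm{Var}[W]\le\theta/t+\theta^2/128$, and $\theta\le128/t$. ∎

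Say that a block *hides* an identity $\omega$ if $\omega$ is a member of it and does not probe $p$.

LEMMA 3.2. *Let $p$ be quiet and $F$ typical. There is a randomized rule that, given $\omega\sim\mu_F$, either gives up or outputs a block that hides $\omega$, with the following properties.*

1. *If the one-member block $(\omega)$ hides $\omega$, the rule outputs it.*
2. *Each block $\Gamma$ is output with probability at most $12\,\nu_F(\Gamma)$.*
3. *The rule gives up with probability at most $\delta_0:=64\gamma/s^*$.*

**Proof:** Let $\Omega$ be a set of identities with $\delta=\mu_F(\Omega)\ge\delta_0$. We first show that a random block hides some member of $\Omega$ with probability at least $\delta/10$.

Call a pair $(j,q)$ *poor* if $\mu_F(\Omega\mid q_j=q)<\delta/2$. The fraction $b$ of poor pairs is less than $1/4$, by the following standard sampling argument (cf. [10]). Suppose $b\ge1/4$, and let $Z$ count the indices $j$ for which $(j,q_j)$ is poor. By definition, $\mathbf E[Z\mathbf 1_\Omega]<bd\delta/2$. By Chernoff's bound,
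$$\mathbf P[Z<\tfrac34bd]\le e^{-d/128}\le \frac1{3f}\le\frac\delta3 .$$
This gives $\mathbf E[Z\mathbf 1_\Omega]\ge\frac34bd\cdot\frac23\delta$, a contradiction.

Let $s=\lceil64\gamma/\delta\rceil\le s^*$, and condition on a pair that is not poor. The number of members of $\Omega$ among the first $s$ members of the crowd has mean at least $32\gamma$. Its variance is at most its mean, since sampling without replacement gives nonpositive covariances. By Chebyshev's inequality it exceeds $16\gamma$ with probability at least $7/8$.

If moreover $\mathcal E_p$ does not occur, one of these members does not probe $p$. Since $\mathbf P[S\ge s]\ge\delta/4$, a block hides a member of $\Omega$ with probability at least
$$\frac\delta4\Big(\frac34\cdot\frac78-\frac14\Big)\ge\frac\delta{10}.$$

Now form a flow network. Each identity $\omega$ has supply $\mu_F(\omega)$, and each block $\Gamma$ has capacity $10\nu_F(\Gamma)$. An edge of unbounded capacity joins $\omega$ to every block that hides it. By the bound just proved, every cut has capacity at least $1-\delta_0$. A maximum flow thus defines a rule that satisfies (3), and satisfies (2) with $10$ in place of $12$.

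Finally, override this rule as (1) requires. This adds at most $\mu_F(\omega)=2\nu_F((\omega))$ to the probability of the block $(\omega)$. ∎

*The process.* Choose $p^*$ uniformly. Choose a queue of $k$ random identities with distinct names, called *candidates*. *Mark* each one independently with probability $1/12$. Starting from the empty history, perform $k$ rounds, stopping early if the history has more than $f/2$ names. Each round appends one block, as follows.

* Suppose $p^*$ is not quiet for the current history. Let $F$ be the set of names in the queue, and draw the block from $\nu_F$.
* Suppose $p^*$ is quiet. Remove the first candidate $\omega$, and let $F$ be the set of names left in the queue. If $\omega$ is marked and $F$ is typical, apply Lemma 3.2 and use its output, if there is one. Let $\sigma(\Gamma)$ be the probability of obtaining $\Gamma$ in this way, given the history, $p^*$ and $F$. By (2), $\sigma\le\nu_F$. In all remaining cases, draw the block from $\nu_F-\sigma$, normalized.

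The process *fails* if a marked candidate is removed and no block is obtained for him from Lemma 3.2.

In both cases the new block has law $\nu_F$, conditionally on $p^*$, the earlier blocks and the candidates left in the queue. Drawing $F$ and then a block that avoids it is the same as drawing the block and then $F$. Induction on the rounds therefore gives two facts.

(a) The sequence of blocks is independent of $p^*$, and each block has the law $\nu_\emptyset$ of the history before it.

(b) Given $p^*$ and the blocks so far, the queued candidates have uniformly random distinct unused names, and independent random tapes, tuples and marks.

By Markov's inequality, the process stops early with probability at most $128k\gamma\ln f/f$. By the two lemmas, it fails with probability at most $k(\delta_0+512k/f)$. Both bounds are $O(c^2)$, and we choose $c$ to make them at most $1/400$.

Call a round *costly* if it removes a marked candidate who, in the one-member block, probes neither $p^*$ nor a product of his tuple. In any round, (a) shows that $p^*$ is quiet with probability at least $1/2$. By (a) and (b), the first candidate in the queue, run alone, probes $p^*$ with probability at most $T/n\le1/8$. He probes a product of his tuple with probability at most $dT/n\le1/4$.

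So a round that takes place is costly with probability at least $1/96$. Counting only runs that do not fail, the expected number of costly rounds is at least
$$\frac k{96}\Big(1-\frac1{400}\Big)-\frac k{400}\ \ge\ \frac k{200}.$$

*The environment.* Let the marked candidates be honest, each liking $p^*$ and the products of his tuple. They form a SIG, unless there are none. Let the rest of the pool be dishonest. Schedule the marked candidates in queue order, for $T$ steps each. None of these choices depends on the tapes.

The adversary reads the tapes and runs the process in advance. While a marked candidate takes his steps, each dishonest user who precedes him in the final history shows the log he has there. The other dishonest users show empty logs.

If the process does not fail, no marked candidate probes $p^*$ in the history. By induction, each one that appears there behaves in the real execution exactly as he does there. By (1), each costly round then contributes $T$ probes. The expected cost is at least $kT/200>\gamma n$. Some fixed choice of the environment and of the adversary's own randomness does at least as well, which is the desired contradiction. ∎

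Taking $f=m=n$ shows that Theorem 4.1 of [4] does not hold for the adversary defined there. Its proof treats every probe as a fresh random trial. An omniscient adversary can bias the trials by deciding which of them take place.

## 4 Distributed Algorithm for Arbitrary Preferences

From now on the adversary is adaptive. Fix a community $H$, and let $f=m-|H|$ be the number of *outsiders*, honest or not. For a vector $x$ indexed by products, write $x(G)=\sum_{q\in G}x_q$.

DEFINITION 4.1. *Let $1\le L\le n$. A user $u$ is $L$-selective if $|good(u)|\le n/L$. An $L$-cover is a vector $x\ge0$ with $\|x\|_1\le L$. It misses an $L$-selective user $u\in H$ if $x(good(u))<1$. Its price is*
$$n\|x\|_2^2+f\|x\|_1+L\cdot(\text{number of users it misses}).$$
*Let $\psi(L)$ be the infimum price of an $L$-cover, and let $\Psi(H)=|H|+\sup_L\psi(L)$.*

Think of $x_q$ as the probability that $q$ is on a shortlist of about $L$ products. The first term pays for discovering the list. The second pays for telling it apart from the recommendations of outsiders. The third pays for users who are served neither by the list nor by $L$ random probes.

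We shall use the fact that
$$\Psi(H)\ge n/|good(u)|\quad\text{for all }u\in H.\tag{4.1}$$
To see it, take $L=n/|good(u)|$. An $L$-cover either misses $u$ or, by Cauchy–Schwarz, has $n\|x\|_2^2\ge L$.

**4.1 Algorithm.** The *level* of a user's $t$th step is $\lfloor\log_2t\rfloor$. In the algorithm of Figure 2, a user takes advice only from those who say that they stopped at his current level.

> **Algorithm $\mathcal A_{\rm level}$, followed by each user in a step of level $l$**
>
> Read all logs. Let $S$ be the set of users who report stopping at level $l$.
>
> Flip a fair coin. On heads, or if $S$ is empty, probe a uniformly random product. Otherwise, probe the product reported by a uniformly random user of $S$.
>
> If the product is good, report it together with $l$, and halt.

Figure 2: The algorithm $\mathcal A_{\rm level}$.

**4.2 Analysis of recommendation complexity.**

THEOREM 4.1. *In every operating environment with an adaptive adversary, every community $H$ has expected cost $O(\Psi(H)\log^2m)$ under $\mathcal A_{\rm level}$.*

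We use the martingale form of Chernoff's bounds. Let $Y_t$ be a running sum of adapted indicators, and let $A_t$ be the running sum of their conditional means. For every $a>0$,
$$\mathbf P[\exists t: A_t\ge a,\ Y_t\le a/2]\le e^{-a/8},\qquad \mathbf P[\exists t: A_t\le a,\ Y_t\ge2a]\le e^{-a/3}.\tag{4.2}$$
Both follow from the maximal inequality for the supermartingale $\exp(\theta Y_t-(e^\theta-1)A_t)$, with $\theta=\mp\ln2$.

**Proof:** Write $\Psi=\Psi(H)$, $\beta=64\Lambda$ and $K=32\Lambda$. Let $C$ be the cost of $H$, whose expectation is at most $2mn$. Let $N_l$ be the number of members who eventually stop at level $l$, so that $\sum_l2^lN_l\le C$.

LEMMA 4.1. *Let $L=2^l/\beta$ satisfy $1\le L\le\min\{n,\Psi\}$. The expected number of level-$l$ probes by $L$-selective members is at most $O(\Lambda\Psi)+2^l\,\mathbf E[N_l]/4$.*

**Proof:** Fix an $L$-cover $x$ of price at most $\Psi$. The users it misses make at most $2^l=\beta L$ probes each at this level, and so at most $\beta\Psi$ in total. Call the other $L$-selective members *covered*. In this proof, a step means a level-$l$ step of a covered user who has not halted.

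The *window* of product $q$ consists of the first $w_q=\lceil2nKx_q\rceil$ steps by users who like $q$. In each of these steps, the user flips heads and picks $q$ with probability $1/2n$. When he does, we place a *token* on $q$ with probability $2nKx_q/w_q$. Over a complete window, the conditional probabilities of a token on $q$ sum to $Kx_q$.

Say that the level *breaks* as soon as one of the following happens:

* There are more than $2KL$ tokens.
* For some covered user, his good products with completed windows have $x$-weight at least $1/2$, but all his good products together hold fewer than $K/4$ tokens.

By (4.2), the level breaks with probability at most $e^{-KL/3}+me^{-K/16}\le1/m$. There are at most $m\beta L$ steps in all, so the steps after a break contribute at most $\beta\Psi$ in expectation.

Call a step before any break *young* if the user's good products with uncompleted windows have $x$-weight at least $1/2$. Otherwise call it *old*. A young step belongs to all of those windows. The number of young steps is therefore at most
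$$2\sum_qx_qw_q\ \le\ 4nK\|x\|_2^2+2\|x\|_1\ =\ O(\Lambda\Psi),$$
where we used $2\|x\|_1\le1+n\|x\|_2^2$.

Consider an old step of user $u$. Let $\tau_q$ be the current number of tokens on $q$. Let $\rho_q$ be the probability that $u$ now probes $q$, given the past and the logs he has just read. Since the level has not broken,
$$1\ \le\ \frac4K\sum_{q\in good(u)}\tau_q\ =\ \frac4K\,\mathbf E\Big[\sum_{q\in good(u)}\frac{\tau_q}{\rho_q}\,\mathbf 1\{u\text{ probes }q\}\Big],\tag{4.3}$$
with the expectation conditioned in the same way.

Fix $q$, and list the old steps in which a user who likes $q$ probes it while $\tau_q>0$. Before the $i$th of them, at least $i$ members report $q$ at level $l$: the one who produced the first token, and the $i-1$ earlier ones on the list. Since $|S|\le N_l+f$, we have $\rho_q\ge i/(2(N_l+f))$ in that step. So in every execution, the values $1/\rho_q$ on the list sum to at most $2(N_l+f)\Lambda$.

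Let $\tau$ be the total number of tokens just before the last old step, or zero if there is none. Then $\tau\le2KL$ always, and $\mathbf E[\tau]\le K\|x\|_1$. Summing (4.3), the expected number of old steps is at most
$$\frac{8\Lambda}K\,\mathbf E[\tau(N_l+f)]\ \le\ 16\Lambda L\,\mathbf E[N_l]+8\Lambda f\|x\|_1\ \le\ \frac{2^l}4\,\mathbf E[N_l]+8\Lambda\Psi .\qquad∎$$

We now divide the probes of $H$ into three classes.

First, the levels with $2^l<\beta\Psi/|H|$ contain at most $2\beta\Psi$ probes in total.

Second, consider the probes of a user $u$ whose index exceeds $t_u=\beta n/|good(u)|$. Let $T_u$ be his total number of probes. Each succeeds with conditional probability at least $|good(u)|/2n$. So the expected number of these probes is at most
$$\mathbf P[T_u>t_u]\cdot\frac{2n}{|good(u)|}\ \le\ \frac2\beta\,\mathbf E[T_u].$$
Over all members this is at most $\mathbf E[C]/32$.

Every remaining probe is made by an $L$-selective member, where $L=2^l/\beta\ge\Psi/|H|\ge1$. By (4.1), $L\le\min\{n,\Psi\}$. There are at most $1+\log_2|H|$ such levels, and Lemma 4.1 applies to each. Altogether,
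$$\mathbf E[C]\ \le\ O(\Lambda^2\Psi)+\Big(\frac1{32}+\frac14\Big)\mathbf E[C],$$
and the theorem follows. ∎

Intuitively, young steps discover a random rounding of the cover, and old steps spread it. The levels prevent the many users who are easy to please from drowning out the few who are not. The cover appears only in the analysis, which is why one algorithm serves every community.

## 5 Lower Bound for Arbitrary Preferences

THEOREM 5.1. *For every community $H$, $\mathrm{OPT}(H)\ge\Psi(H)/10^4$.*

We first bound the rate at which any algorithm discovers products. We then describe sets of users that are hard to serve. Finally, we construct such a set whenever no cheap cover exists.

Say that a product is *found* when it is probed by a user who likes it.

LEMMA 5.1. *Fix an algorithm, a finite schedule and the preferences of users who are all honest. Name the products by a uniformly random permutation. Let $e(q)$ be the number of scheduled steps of users who like $q$, and let $\bar e=\frac1n\sum_qe(q)$. Then $q$ is found with probability at most $(2e(q)+8\bar e)/n$.*

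**Proof:** Fix the tapes. Let $\pi$ be the naming, and let $q'$ be an independent uniform product. Let $\pi'$ be $\pi$ with the names of $q$ and $q'$ exchanged. The pairs $(\pi,q')$ and $(\pi',q')$ have the same law.

Call a probe *critical* if it is made to one of these two names by a user who likes $q$ or $q'$. The executions under $\pi$ and $\pi'$ agree up to and including the choice of the first critical probe. If $q$ is found under $\pi$, such a probe exists.

If the user making it likes $q$, then in one of the two executions a user who likes $q$ probes $q'$. This has probability at most $2e(q)/n$.

Otherwise he likes $q'$, and both of the following hold:

(i) In one of the executions, a user who likes $q'$ probes $q$.

(ii) In one of the executions, $q'$ is found.

The probability of (i) is at most twice the expected sum of $|good(u)|/n$ over the probes of $q$, where $u$ is the prober. Summed over all $q$, this is at most $2\bar e$. Hence the expected number of products found is at most $2\bar e+2\bar e$. Since $q'$ is uniform, (ii) then has probability at most $8\bar e/n$. ∎

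For a set $B$ of users, let $a_B(q)$ be the number of its members who like $q$.

LEMMA 5.2. *Let $L\ge176$, and let $B$ be a nonempty set of $L$-selective users. Suppose that some $x\ge0$ satisfies*
$$x(good(u))\le8\ \ \text{for all }u\in B,\qquad a_B(q)\le\frac{12|B|+nx_q}{L}\ \ \text{for all }q.$$
*Assign the preferences of $B$ in random order to users $1,\dots,|B|$, and name the products at random. Schedule these users one after another, for $t=\lfloor L/176\rfloor$ steps each. Then every algorithm makes at least $t|B|/4$ probes in expectation.*

**Proof:** Call $q$ *popular* if $a_B(q)>24|B|/L$. For such a product, $a_B(q)\le2nx_q/L$.

For any fixed order, Lemma 5.1 applies with $e(q)=t\,a_B(q)$ and $\bar e\le t|B|/L$. So a popular $q$ is found with probability at most
$$\frac73\cdot\frac{t\,a_B(q)}n\ \le\ \frac{5tx_q}L .$$
A given user is therefore satisfied by a popular product with probability at most $40t/L$.

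Now consider user $i\le\lceil|B|/2\rceil$. Condition on the naming, the tapes and the preferences of the earlier users. This determines the $t$ products he would probe if all were bad. His preferences are still uniform among at least $|B|/2$ members of $B$. So he likes an unpopular one of these products with probability at most $48t/L$.

With probability at least $1-88t/L\ge1/2$, he remains unsatisfied and makes $t$ probes. ∎

**Proof of Theorem 5.1:** Every member must probe, so $\mathrm{OPT}(H)\ge|H|$. It suffices to show that $\mathrm{OPT}(H)\ge\psi(L)/9000$ for each $L$. If $L<176$, this follows from $\psi(L)\le L|H|$. So assume that $L\ge176$ and $\psi(L)>0$.

*Step 1: Choosing members.* Let $M=\lceil\psi(L)/3L\rceil$ and $\lambda=2(M+f)/L$. Among sets of at most $M$ members who are $L$-selective, let $B$ maximize
$$2|B|-\frac Ln\sum_q\ \sum_{i=1}^{a_B(q)}(i-\lambda)_+ ,$$
where $z_+=\max\{z,0\}$. Put $x_q=\frac Ln(a_B(q)-\lambda)_+$.

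Removing a user does not increase the objective, so $x(good(u))\le2$ for all $u\in B$. Hence
$$\lambda\|x\|_1+\frac nL\|x\|_2^2\ =\ \sum_qx_q\,a_B(q)\ \le\ 2|B|.\tag{5.1}$$
In particular, $\|x\|_1\le LM/(M+f)\le L$.

Suppose that $|B|<M$. Then adding an $L$-selective member $u\notin B$ does not increase the objective either. This gives
$$x(good(u))+\frac Ln|good(u)|\ge2,$$
and so $x(good(u))\ge1$. Thus $x$ misses only users of $B$. By (5.1) its price is at most $3L|B|<\psi(L)$, which is impossible. Therefore $|B|=M$.

*Step 2: Adding outsiders.* Let $g=\min\{n,1+\lfloor f/M\rfloor\}$ and $s=\lfloor n/g\rfloor\ge n/2g$. Number the products $0,\dots,n-1$ so that $a_B$ is nonincreasing. Let $B'$ consist of $g$ copies of $B$, where the good sets of copy $i=0,\dots,g-1$ are shifted by $is$ modulo $n$.

The number $a_{B'}(p)$ is a sum of values of $a_B$ at $g$ indices that are at least $s$ apart. Let $r(p)$ be the smallest of these indices. The value at any other index $r$ is at most the average of $a_B$ over $r-s+1,\dots,r$, and these intervals are disjoint. Since $\sum_qa_B(q)\le Mn/L$,
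$$a_{B'}(p)\ \le\ a_B(r(p))+2gM/L.\tag{5.2}$$

Put $x'_p=x_{r(p)}$. We have $a_B(r)\le\min\{\lambda,M\}+nx_r/L$ for every $r$. Moreover $\min\{\lambda,M\}\le4gM/L$, because either $g=n\ge L$ or $M+f\le2gM$. Therefore
$$a_{B'}(p)\le(6gM+nx'_p)/L.$$

Each index equals $r(p)$ for at most $g$ products $p$, and $gM\le M+f$. Hence $\|x'\|_1\le g\|x\|_1\le L$. By (5.1) and (5.2),
$$\sum_{u\in B'}x'(good(u))=\sum_px'_p\,a_{B'}(p)\ \le\ 2gM+2gM.$$
So at least $gM/2$ users of $B'$ have $x'(good(u))\le8$. They form a set $B''$ that satisfies the hypotheses of Lemma 5.2 with the vector $x'$.

*Step 3: Charging one copy.* Run any algorithm on $B''$ as in Lemma 5.2, leaving all other users unscheduled. This is possible since $gM\le m$. The expected number of probes is at least $gML/2816$. So the users from some copy make at least $ML/2816$ probes in expectation.

The other copies contain at most $(g-1)M\le f$ users. We can therefore complete this copy to a relabeled version of $H$ by giving the missing preferences to unscheduled users. This does not change the execution, and the other copies become honest outsiders. Hence
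$$\mathrm{OPT}(H)\ge ML/2816\ge\psi(L)/8448 .\qquad∎$$

Theorems 4.1 and 5.1 give the following.

COROLLARY 5.1. *For every community $H$, $\mathrm{OPT}(H)$ lies between $\Omega(\Psi(H))$ and $O(\Psi(H)\log^2m)$. In every operating environment with an adaptive adversary, every community $H$ has expected cost $O(\log^2m)\cdot\mathrm{OPT}(H)$ under $\mathcal A_{\rm level}$.*

## 6 Discussion of results

**6.1 Covers and special interest groups.** If the members of $H$ share a set $P$ of good products, weight $1/|P|$ on each of them gives $\Psi(H)\le m+n/|P|$. Up to logarithmic factors this is the bound of [4], which is sharper for a single SIG.

Covers also apply when no product is shared. If each member likes at least half of a set $Q$, weight $2/|Q|$ on each product of $Q$ gives $\Psi(H)=O(m+n/|Q|)$.

The algorithm $\mathcal A_{\rm dist}$ does not satisfy Corollary 5.1, even when everybody is honest. Let $m=k^3$ and $n=k^2$. Take $k$ niches of $k$ users, each niche liking only its own product, and let all other users like only one further product. Let $H$ be the entire population.

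For $L\ge k+1$, give weight 1 to all $k+1$ of these products. For smaller $L$, give weight 1 to the last one only. This shows that $\Psi(H)=O(m)$, so $\mathcal A_{\rm level}$ costs $O(m\log^2m)$. Under $\mathcal A_{\rm dist}$, with users running one after another, a niche user succeeds with probability $O(1/k^2)$ per step. Its cost is therefore $\Omega(m^{4/3})$.

**6.2 Limitations.** The benchmark $\mathrm{OPT}(H)$ is a worst case over schedules. We do not claim to compete with an algorithm that chooses the order of the users. We count only probes: $\mathcal A_{\rm level}$ reads a short report from every user in each step, whereas $\mathcal A_{\rm dist}$ and $\mathcal A_{\rm wait}$ consult at most one.

We do not know the best possible factor in Corollary 5.1. For the omniscient adversary, our bounds leave a polynomial gap when $m$ is polynomially larger than $n$ or than $f$.

## References

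[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: An interactive recommendation system. *Theory of Computing Systems*, 45(2), 2009.

[2] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. In *Proc. 18th Conf. on Learning Theory (COLT)*, 2005.

[3] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Adaptive collaboration in peer-to-peer systems. In *Proc. 25th IEEE Int. Conf. on Distributed Computing Systems (ICDCS)*, 2005.

[4] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. In *Proc. 16th ACM-SIAM Symp. on Discrete Algorithms (SODA)*, 2005.

[5] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[6] P. Drineas, I. Kerenidis, and P. Raghavan. Competitive recommendation systems. In *Proc. 34th ACM Symp. on Theory of Computing (STOC)*, pages 82–90, 2002.

[7] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. of Computer and System Sciences*, 63(4), 2001.

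[8] T. Grossman, I. Komargodski, and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. In *Proc. 11th Innovations in Theoretical Computer Science Conf. (ITCS)*, 2020.

[9] B. Haeupler, D. Wajc, and G. Zuzic. Universally-optimal distributed algorithms for known topologies. In *Proc. 53rd ACM Symp. on Theory of Computing (STOC)*, 2021.

[10] R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson. Uniform direct product theorems: Simplified, optimized, and derandomized. *SIAM J. on Computing*, 39(4), 2010.

[11] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symp. on the Mathematical Theory of Automata*, 1962.

[12] J. Uitto and R. Wattenhofer. On competitive recommendations. In *Proc. 24th Int. Conf. on Algorithmic Learning Theory (ALT)*, 2013.
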